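# Optimal Accuracy of Gradient Estimation and Minimization with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on $\mathbb R^n$ with an $L$-Lipschitz Hessian is observed through $N\ge 2n$ values, each with an arbitrary error of size at most $\Delta$. Let $m=\min\{n,\log_2(N/n)\}$. Up to absolute constants, the smallest worst-case error of a gradient estimate is shown to be $\big(n^{1/2}m^{-2/3}+(n/m)^{1/3}\big)L^{1/3}\Delta^{2/3}$ for deterministic methods and $(n/m)^{1/3}L^{1/3}\Delta^{2/3}$ for randomized ones. The same expressions give the smallest gradient norm that a minimization method can guarantee, if the initial optimality gap is at most $G$ and $N\ge 3600\,n^3(1+G/\Delta)^2$. In particular, centered differences have the optimal order of accuracy among deterministic estimates with $O(n)$ evaluations. A random rotation of their stencil gains a factor $n^{1/6}$, and a deterministic method needs $\exp(\Theta(n^{1/4}))$ evaluations to do as well.

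**Key words.** derivative-free optimization, noisy function, finite differences, lower bounds, randomization

**AMS subject classification.** 90C56, 65K05, 65D25, 68Q17

## 1 Introduction

We study how accurately a stationary point of

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

can be computed when $\nabla^2f$ is Lipschitz continuous with constant $L$ and an evaluation returns

$$F(x)=f(x)+\delta(x),\qquad |\delta(x)|\le\Delta. \tag{2}$$

Krejić, Lužanin, Nikolovski and Stojkovska [9] proposed a nonmonotone line search method for this setting. Their convergence theorems require the noise near the iterates to vanish faster than the step lengths along a subsequence. For noise that persists, their only accuracy estimate is formula (19) of [9], which bounds the error of the centered difference approximation $\hat g$ with step $h$:

$$\|\hat g-\nabla f\|\le\Big(\frac L2h^2+\frac\Delta h\Big)\sqrt n. \tag{3}$$

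The best $h$ gives $\frac32\sqrt n\,\varepsilon_0$, where $\varepsilon_0=L^{1/3}\Delta^{2/3}$. Since their method admits arbitrary directions, one may ask how much can be gained by a different stencil, a larger budget, or a different method altogether.

We answer this question up to absolute constants. For a budget of $N\ge2n$ evaluations put

$$m=\min\{n,\log_2(N/n)\},\qquad \Psi_{\rm ran}=\Big(\frac nm\Big)^{1/3},\qquad \Psi_{\rm det}=\frac{\sqrt n}{m^{2/3}}+\Big(\frac nm\Big)^{1/3}. \tag{4}$$

The optimal worst-case error of a gradient estimate has order $\Psi_{\rm det}\varepsilon_0$ for deterministic methods and $\Psi_{\rm ran}\varepsilon_0$ for randomized ones. The same holds for the gradient norm attainable in (1), provided that $f(0)-\inf f\le G$ and $N\ge3600\,n^3(1+G/\Delta)^2$.

Thus no deterministic estimate improves the order of (3) with $O(n)$ evaluations, and with $n^2$ or any higher fixed power of $n$ the best gain is $(\log n)^{2/3}$. The advantage of randomization has order $1+(\sqrt n/m)^{1/3}$, so it lasts until $\log N$ is of order $\sqrt n$. These statements concern worst-case bounded noise, and they count evaluations, not arithmetic operations.

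Berahas, Cao, Choromanski and Scheinberg [2] compare finite differences, interpolation and random smoothing under (2). Their accuracy guarantees contain a factor of at least $\sqrt n$. Line searches that use such estimates are analyzed in [3]. These are upper bounds for particular schemes.

Lower bounds for all methods with polynomially many evaluations are known for approximately convex minimization, Singer and Vondrák [16], Risteski and Li [14]. The closest result is due to Jin, Liu, Ge and Jordan [8]. They show that, up to logarithms, noise of order $\varepsilon^{3/2}/(n\sqrt L)$ is the most that can be tolerated in finding a *second-order* $\varepsilon$-stationary point with a polynomial budget. For first-order points, (4) replaces $n$ in this expression by $n^{1/2}$ for randomized methods and by $n^{3/4}$ for deterministic ones. Admissible noise for highly smooth functions is also studied by Loginov et al. [11], and differences along random orthonormal frames by Feng and Wang [6]. Our randomized bounds use ideas familiar from this literature, and what they add is the sharp dependence on $N$. The main contribution is the pair of deterministic bounds, for which we know of no earlier counterpart.

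For linear functions evaluated in a ball, the deterministic problem amounts to approximating the ball by a polytope. The answer there is the factor $\sqrt{n/m}$ of Bárány and Füredi [1], Carl and Pajor [5] and Gluskin [7]; see also [4]. It might be expected to persist here, but $\Psi_{\rm det}$ is of smaller order when $1\ll m\ll n$. A nested stencil with $n2^{O(k)}$ points turns out to divide the noise term of (3) by $k$, for $k\le\sqrt n$, while keeping the order of the truncation term.

Section 2 states the model and the algorithms. Their errors are analyzed in Section 3, and the matching lower bounds are proved in Section 4.

## 2 Model algorithms

We write $g=\nabla f$ and use Euclidean and spectral norms. The letters $c,C$ denote positive absolute constants. The assumptions are the following.

**A1** $f\in C^2(\mathbb R^n)$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.

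**A2** Every evaluation has an error of size at most $\Delta$. The error may depend on $f$, on the point and on the earlier queries.

**A3** $f(0)-\inf f\le G$.

A method knows the positive constants $L,\Delta,G$ and adaptively chooses at most $N$ points anywhere in $\mathbb R^n$. A randomized method also uses a random seed. All methods are assumed measurable.

In *gradient estimation*, A1–A2 hold, the method returns $\hat g$, and its error is $\|\hat g-g(0)\|$. In *minimization*, A1–A3 hold, the method returns $\hat x$, and its error is $\|g(\hat x)\|$. The infima over methods of the worst-case expected errors are denoted by $\mathcal E_{\rm det},\mathcal E_{\rm ran}$ and $\mathcal M_{\rm det},\mathcal M_{\rm ran}$, respectively.

Replacing $f(x)$ by $f((\Delta/L)^{1/3}x)/\Delta$ divides gradients by $\varepsilon_0$ and $G$ by $\Delta$. We therefore take $L=\Delta=1$ until Theorem 4.5. Taylor's formula then gives

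$$\Big|\frac{f(x+z)-f(x-z)}2-\langle g(x),z\rangle\Big|\le\frac{\|z\|^3}6, \tag{5}$$

$$\|g(x+z)+g(x-z)-2g(x)\|\le\|z\|^2. \tag{6}$$

For the deterministic estimate, suppose that $n$ is a power of $16$, and put

$$n_j=\min\{16^j,n\},\qquad \rho_j=2^j/\sqrt{n_j}.$$

The *blocks of level $j$* partition $\{1,\dots,n\}$ into consecutive sets of size $n_j$. A block is always considered together with its level. A block $B$ of level $j+1$ consists of $b=n_{j+1}/n_j\in\{1,16\}$ blocks $B_1,\dots,B_b$ of level $j$. Let $\mathbb R^B$ be the space of vectors supported in $B$.

We define a finite symmetric set $S_B\subset\mathbb R^B$ and, for each $u\in\mathbb R^B$ with $\|u\|\le1$, a random vector $Z_{B,u}\in S_B$. At level $0$, $S_{\{i\}}=\{\pm e_i\}$ and $Z_{B,u}$ is determined by having mean $u$. At level $j+1$,

$$S_B=\{y+y':\ y,y'\in S_{B_1}\cup\dots\cup S_{B_b}\}.$$

Write $u=\sum_l u_l$ with $u_l\in\mathbb R^{B_l}$. Since $\sum_l\|u_l\|\le\sqrt b$, we can fix probabilities $p_l\ge\|u_l\|/\sqrt b$ with sum one. Let $Y$ be the mixture that has the law of $Z_{B_l,\,u_l/(p_l\sqrt b)}$ with probability $p_l$, where indices with $p_l=0$ are omitted. Set $Z_{B,u}=Y+Y'$, with $Y'$ an independent copy of $Y$.

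**Algorithm 1 (nested differences).** Given $k=2^J\le n$ and $h>0$, do the following for each block $B$ of level $J$.

Step 1. Evaluate $F(hz)$ for $z\in S_B$.

Step 2. For unit vectors $u\in\mathbb R^B$ define $D_B(u)=\mathbb E\,[F(hZ_{B,u})-F(-hZ_{B,u})]/(2h\rho_J)$.

Step 3. Let the part $\hat g_B$ of $\hat g$ minimize $\sup_{u}|\langle y,u\rangle-D_B(u)|$ over $y\in\mathbb R^B$.

The expectation in Step 2 is a finite weighted sum of recorded values, so the algorithm is deterministic.

For the randomized estimate, $n$ is arbitrary. Given $1\le d\le n$, split the coordinates into $\lceil n/d\rceil$ groups $B$ of size at most $d$. In each group choose a set $\mathcal N_B$ of at most $5^d$ unit vectors such that $\pm\mathcal N_B$ is a $\frac12$-net of the unit sphere of $\mathbb R^B$. Such nets are standard in the approximation of the ball, see [4].

**Algorithm 2 (rotated differences).** Given $d$ and $h>0$.

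Step 1. Draw a uniformly distributed orthogonal matrix $Q$.

Step 2. For all $B$ and $z\in\mathcal N_B$ compute $D(z)=[F(hQz)-F(-hQz)]/(2h)$.

Step 3. Let $y_B\in\mathbb R^B$ minimize $\max_{z\in\mathcal N_B}|\langle y,z\rangle-D(z)|$, and return $\hat g=Q\sum_By_B$.

For $d=1$ we take $\mathcal N_{\{i\}}=\{e_i\}$. This gives centered differences in a random frame, with $2n$ evaluations.

## 3 Error analysis

The first lemma shows that the truncation error on the nested stencil grows only linearly with the number $2^j$ of coordinate steps, as long as $2^j\le\sqrt n$. The proof changes one summand at a time, as in Lindeberg's proof of the central limit theorem.

**Lemma 3.1.** *Let A1 hold, let $B$ have level $j$ with $2^j\le n$, and let $Z=Z_{B,u}$. Then $\mathbb EZ=\rho_ju$ and, for every $x$,*

$$\Big|\mathbb E\,\frac{f(x+Z)-f(x-Z)}2-\langle g(x),\mathbb EZ\rangle\Big|\le2^j\gamma_j,\qquad \gamma_j=\frac16+\frac34\sum_{i=1}^j\rho_i. \tag{7}$$

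*Proof.* We include in the induction the bound $\mathbb E\|Z\|^2\le2^j\sigma_j$, where $\sigma_j=1+\sum_{i=1}^j2^{i-1}/n_i$. Since $1/n_i\le16^{-i}+1/n$, we have $\sigma_j\le3$ whenever $2^j\le n$. For $j=0$ the claims follow from the definition and (5).

Assume the claims at level $j$. The mixture $Y$ satisfies $\mathbb EY=\rho_ju/\sqrt b=\rho_{j+1}u/2$. It inherits the level $j$ second moment bound and inequality (7). Hence $Z=Y+Y'$ has the stated mean, and

$$\mathbb E\|Z\|^2=2\mathbb E\|Y\|^2+2\|\mathbb EY\|^2\le2^{j+1}\sigma_j+\rho_{j+1}^2/2=2^{j+1}\sigma_{j+1}.$$

Next write

$$\frac{f(x+Z)-f(x-Z)}2=\frac{f(x+Y'+Y)-f(x+Y'-Y)}2+\frac{f(x-Y+Y')-f(x-Y-Y')}2.$$

The two terms are centered differences with centers $x+Y'$ and $x-Y$. In each, the increment is independent of the center. Conditioning on the centers shows that the expectation is within $2^{j+1}\gamma_j$ of

$$\langle\mathbb E[g(x+Y)+g(x-Y)],\mathbb EY\rangle.$$

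By (6), this number differs from $\langle g(x),\mathbb EZ\rangle$ by at most $\mathbb E\|Y\|^2\,\|\mathbb EY\|\le2^{j+1}\cdot\frac34\rho_{j+1}$. This proves (7) at level $j+1$. ∎

**Theorem 3.2.** *Let A1–A2 hold and $N\ge2n$. With at most $N$ evaluations, a deterministic method achieves $\|\hat g-g(0)\|\le C\Psi_{\rm det}$, and a randomized method achieves $(\mathbb E\|\hat g-g(0)\|^2)^{1/2}\le C\Psi_{\rm ran}$.*

*Proof.* Consider Algorithm 1 with $n$ a power of $16$. Since $\rho_i\le2^{-i}+2^i/\sqrt n$, we have $\gamma_J\le1+2k/\sqrt n$. Lemma 3.1, applied to $z\mapsto f(hz)/h^3$, gives

$$|D_B(u)-\langle g(0),u\rangle|\le\eta:=\frac{1+k\gamma_Jh^3}{h\rho_J}$$

for all unit $u\in\mathbb R^B$. The minimum in Step 3 is therefore at most $\eta$, and $\|\hat g_B-g(0)_B\|\le2\eta$. There are $n/n_J$ blocks, so

$$\|\hat g-g(0)\|\le2\eta\sqrt{n/n_J}\le\frac{2\sqrt n}{kh}+2(\sqrt n+2k)h^2. \tag{8}$$

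When $h$ makes the two terms equal, the right-hand side is

$$4(\sqrt n/k)^{2/3}(\sqrt n+2k)^{1/3}\le C\big(\sqrt n\,k^{-2/3}+(n/k)^{1/3}\big).$$

The size $s_j$ of $S_B$ at level $j$ satisfies $s_0=2$ and $256s_{j+1}\le(256s_j)^2$. Hence $s_J\le2^{9k}/256$. For general $n$, add dummy variables to reach a power of $16$ smaller than $16n$. The error bound changes by a constant factor, and at most $n2^{9k}$ evaluations are used.

If $m\ge9$, let $k$ be the largest power of two not exceeding $m/9$. If $m<9$, use centered differences and (3). This proves the deterministic claim.

Now consider Algorithm 2. The function

$$r(z)=\frac{f(hz)-f(-hz)}{2h}-\langle g(0),z\rangle$$

is odd, and by (6) it is $h^2/2$-Lipschitz on the unit ball. A $\Lambda$-Lipschitz function with mean zero on the unit sphere exceeds $\Lambda t$ in absolute value with probability at most $2e^{-cnt^2}$ [17, Section 5.1]. A union bound and integration give

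$$\mathbb E\max_{z\in\mathcal N_B}r(Qz)^2\le Ch^4d/n.$$

For any noise, the vector $(Q^Tg(0))_B$ has residual at most $\eta_B=1/h+\max_{z\in\mathcal N_B}|r(Qz)|$ in Step 3. By the net property, $\|y_B-(Q^Tg(0))_B\|\le4\eta_B$. Summing over at most $2n/d$ groups, we obtain

$$\mathbb E\|\hat g-g(0)\|^2\le C\Big(\frac n{dh^2}+h^4\Big).$$

Take $h=(n/d)^{1/6}$ and $d=\max\{1,\lfloor m/4\rfloor\}$. The number of evaluations is $2n$ if $d=1$, and at most $2n5^d\le n2^m\le N$ otherwise. ∎

To pass to minimization we use a damped version of the cubic regularization of Nesterov and Polyak [12]. No bound on the Hessian itself is needed.

**Theorem 3.3.** *Let A1–A3 hold and $N\ge3600\,n^3(1+G)^2$. Then $\mathcal M_{\rm det}\le C\Psi_{\rm det}$ and $\mathcal M_{\rm ran}\le C\Psi_{\rm ran}$.*

*Proof.* Use Theorem 3.2 with the budget $N_0=\lceil\sqrt{nN}\rceil$. This reduces $m$ by a factor of at most two. At any point we thus obtain an estimate whose error, or root mean square error, is at most $\epsilon$, where $1\le\epsilon\le C\Psi$ and $\Psi$ is the corresponding quantity in (4). Put $\tau=5n+\epsilon$ and $x_0=0$.

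At $x_t$ compute such an estimate $\hat g_t$, with fresh randomness if it is randomized, and let $\xi_t=\|\hat g_t-g(x_t)\|$. Using at most $3n^2$ further values, form the symmetric matrix

$$(H_t)_{ij}=F(x_t+e_i+e_j)-F(x_t+e_i)-F(x_t+e_j)+F(x_t).$$

Each entry has truncation error at most $1$ and noise at most $4$. Hence $\|H_t-\nabla^2f(x_t)\|\le5n\le\tau$. Set $x_{t+1}=x_t+s_t$, where $s_t$ is a global minimizer of

$$q_t(s)=\langle\hat g_t,s\rangle+\tfrac12\langle H_ts,s\rangle+\tfrac32\tau\|s\|^2+\tfrac16\|s\|^3.$$

Taylor's formula, together with $q_t(s_t)\le0$ and $\nabla q_t(s_t)=0$, gives

$$f(x_{t+1})-f(x_t)\le\xi_t\|s_t\|-\tau\|s_t\|^2\le\frac{\xi_t^2}{2\tau}-\frac\tau2\|s_t\|^2, \tag{9}$$

$$\|g(x_{t+1})\|\le\xi_t+4\tau\|s_t\|+\|s_t\|^2. \tag{10}$$

Perform $T=\lceil2G\tau/\epsilon^2\rceil\le12n(1+G)$ iterations. Summing (9) and using A3 shows that the average of $\mathbb E\|s_t\|^2$ is at most $2\epsilon^2/\tau^2$.

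Return $x_{t+1}$, where $t$ minimizes $\|s_t\|$ in the deterministic case and is uniformly random otherwise. By (10), the expected error is at most $\epsilon+4\sqrt2\,\epsilon+2\le9\epsilon$. The number of evaluations is at most $T(N_0+3n^2)\le60n(1+G)\sqrt{nN}\le N$. ∎

## 4 Lower bounds

Against a deterministic method we need a smooth function that is small at all the queried points and has a large gradient there. We take a steep linear function and subtract an approximation of its values whose gradient is small at those points. The regularization of Lasry and Lions [10] provides an approximation with bounded second derivatives. To control the third derivatives, we average it with the following density.

**Lemma 4.1.** *Let $\mathcal A$ be a finite family of vectors of norm at most one in a Euclidean space $W$, and let $R\ge1$. There is a symmetric random vector $V\in W$, with a $C^1$ density $p$ such that $p$ and $\nabla p$ have Gaussian decay, with the following properties.*

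*(a) $|\langle V,a\rangle|\le2R$ for all $a\in\mathcal A$.*

*(b) $\mathbb E(|\langle V,\nu\rangle|-s)_+\le e^{-s^2/2}$ for all unit $\nu\in W$ and $s\ge0$.*

*(c) $\int_{\{p>0\}}(\partial_\nu p)^2/p\le1+14e^{-R^2/2}\sum_{a\in\mathcal A}\langle\nu,a\rangle^2$ for all unit $\nu\in W$.*

*Proof.* Let $\chi(s)=\big(1-(|s|-R)_+^2\big)_+^2$, and let $p(v)$ be proportional to $e^{-\|v\|^2/2}\prod_a\chi(\langle v,a\rangle)$. The function $\chi$ is even and log-concave, has a Lipschitz derivative, and vanishes for $|s|\ge R+1$. This gives the regularity of $p$ and (a).

Marginals of log-concave functions are log-concave, Prékopa [13]. Hence $\langle V,\nu\rangle$ has a density $e^{-s^2/2}q(s)$ with $q$ even and log-concave, and therefore nonincreasing in $|s|$. It follows that $|\langle V,\nu\rangle|$ is stochastically smaller than the absolute value of a standard normal variable. This gives (b).

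Put $U=-\ln\chi$. Direct differentiation shows that $U''=0$ for $|s|<R$ and $0\le\chi U''\le8$ for $R<|s|<R+1$. For nonzero $a\in\mathcal A$ the function $\|v\|^2-\langle v,a\rangle^2$ is convex. As above, $\langle V,a\rangle$ therefore has a density $e^{-s^2/2}\chi(s)q_a(s)$ with $q_a$ even and nonincreasing in $|s|$. Integration over $[-1,1]$ gives $2e^{-1/2}q_a(1)\le1$. Thus

$$\mathbb E\,U''(\langle V,a\rangle)\le16e^{-R^2/2}q_a(1)\le14e^{-R^2/2}.$$

Almost everywhere on $\{p>0\}$,

$$\frac{(\partial_\nu p)^2}p=\partial_\nu^2p+p\Big(1+\sum_a\langle\nu,a\rangle^2U''(\langle v,a\rangle)\Big).$$

The gradient of $p$ is Lipschitz, vanishes outside $\{p>0\}$, and has Gaussian decay together with its derivatives. So $\partial_\nu^2p$ integrates to zero, and (c) follows. ∎

**Lemma 4.2.** *Let $x_1,\dots,x_M\in\mathbb R^n$, $M\ge n$, $K=2M/n$ and $R=\sqrt{2\ln(56K^2)}$. There are a vector $w$ with $\|w\|=\sqrt n/(240R)$ and a function $\phi\in C^2(\mathbb R^n)$, whose Hessian has norm at most $2$ and is $680R$-Lipschitz, such that for every $i$*

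$$|\phi(x_i)|\le1,\qquad\|\nabla\phi(x_i)-w\|\le4,\qquad|\langle w,x_i\rangle|\le\|x_i\|. \tag{11}$$

*Proof.* Write $\omega(z)=1+\|z\|^2$.

*Step 1: removing crowded directions.* For a subspace $W$ with orthogonal projection $P_W$, let $\Phi(W)=\sum_i1/\omega(P_Wx_i)\in(0,M]$. Start from $W=\mathbb R^n$. As long as there is a unit vector $\nu\in W$ with $\Phi(W\cap\nu^\perp)>\Phi(W)+K$, replace $W$ by $W\cap\nu^\perp$.

This happens fewer than $M/K=n/2$ times, so the final subspace has dimension $d>n/2$. With $y_i=P_Wx_i$, the stopping condition reads

$$\sum_i\frac{\langle\nu,y_i\rangle^2}{\omega(y_i)\,\big(\omega(y_i)-\langle\nu,y_i\rangle^2\big)}\le K\quad\text{for all unit }\nu\in W. \tag{12}$$

In particular,

$$\sum_i\langle\nu,y_i/\omega(y_i)\rangle^2\le K. \tag{13}$$

Put $z_{ij}=y_i-y_j$. Let $I_j=\{i:\|z_{ij}\|\le\|y_j\|/2\}$ if $\|y_j\|\ge2$, and let $I_j$ be empty otherwise. For $i\in I_j$ and $\nu=y_j/\|y_j\|$, we have $\|y_i\|\ge1$, and the angle between $y_i$ and $\nu$ is at most $\pi/6$. Hence $\langle\nu,y_i\rangle^2\ge\frac38\omega(y_i)$. Also $\omega(y_i)-\langle\nu,y_i\rangle^2\le\omega(z_{ij})$. So (12) yields

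$$\sum_{i\in I_j}1/\omega(z_{ij})\le3K. \tag{14}$$

If $i\notin I_j$, then $\|y_j\|\le2\max\{1,\|z_{ij}\|\}$ and $\|y_i\|\le3\max\{1,\|z_{ij}\|\}$. Therefore

$$\omega(y_i)+\omega(y_j)\le15\,\omega(z_{ij})\quad\text{for }i\notin I_j. \tag{15}$$

*Step 2: the linear function.* Apply Lemma 4.1 in $W$ to the family consisting of the vectors $y_i/\|y_i\|$ with $y_i\ne0$ and the vectors $z_{ij}/\omega(z_{ij})$ with $i\in I_j$. By (14), their squared norms sum to at most $M+3KM\le4K^2d$. Summing (c) over an orthonormal basis gives $\int\|\nabla p\|^2/p\le2d$. Integration by parts and the Cauchy–Schwarz inequality give

$$d=-\int\langle v,\nabla p(v)\rangle\,dv\le(2d\;\mathbb E\|V\|^2)^{1/2}.$$

Thus $\mathbb E\|V\|^2\ge n/4$. Shortening a suitable value of $V$, we find $w_0\in W$ of norm $\sqrt n/2$ that satisfies the inequalities in (a).

Put $t=1/(240R)$ and $w=2tw_0$. Then $w$ has the stated norm and satisfies the last inequality in (11). Using (a) directly for $i\in I_j$, and together with (15) otherwise, we get

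$$|\langle w,z_{ij}\rangle|\le60Rt\,\omega(z_{ij})=\tfrac14\omega(z_{ij})\quad\text{for all }i,j. \tag{16}$$

*Step 3: the averaging distribution.* From now on, let $V$ and $p$ be given by Lemma 4.1 for the family $y_i/\omega(y_i)$, and put $v=tV$. By (c), (13) and the Cauchy–Schwarz inequality,

$$\int|\partial_\nu p|\le\sqrt2\quad\text{for all unit }\nu\in W. \tag{17}$$

Define

$$\Xi_j=\max_i\big(2|\langle v,z_{ij}\rangle|-\tfrac14\omega(z_{ij})\big)_+.$$

By (a) and (15), the terms with $i\notin I_j$ vanish, as do those with $z_{ij}=0$. For the remaining terms let $r=\|z_{ij}\|$ and $s=30R(1+r^2)/r$, so that $s^2/2\ge R^2/2+2r^2$. By (b), the expectation of such a term is at most

$$2tr\,e^{-s^2/2}\le e^{-R^2/2}\,re^{-2r^2}\le e^{-R^2/2}/\omega(z_{ij}).$$

Together with (14), this gives

$$\mathbb E\,\Xi_j\le3Ke^{-R^2/2}\le1. \tag{18}$$

*Step 4: the approximation.* For $y\in W$ let

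$$\psi_0(y)=\max_{z\in W}\Big\{\min_i\big[\langle w,y_i\rangle+\tfrac12\|z-y_i\|^2\big]-\|y-z\|^2\Big\}. \tag{19}$$

The inner minimum equals $\frac12\|z\|^2-\ell(z)$ with $\ell$ convex and piecewise linear. Hence $\psi_0(y)=\|y\|^2-\tilde\ell(2y)$, where $\tilde\ell(y)=\min_z\{\ell(z)+\frac12\|z-y\|^2\}$ is the Moreau envelope. This envelope is convex and has a $1$-Lipschitz gradient. So $\nabla\psi_0$ is Lipschitz and $\|\nabla^2\psi_0\|\le2$ almost everywhere. Moreover, $\nabla\psi_0(y)=2(z-y)$, where $z$ is the unique maximizer in (19).

Put $\psi(y)=\mathbb E[\psi_0(y+v)-\|v\|^2]$. Then

$$\nabla^2\psi(y)=\int\nabla^2\psi_0(tz)\,p(z-y/t)\,dz.$$

This Hessian has norm at most $2$. By (17), it is Lipschitz with constant $2\sqrt2/t\le680R$.

Fix $j$, and substitute $y=y_j+v$ and $z=y_j+2v+\zeta$ in (19). The terms containing $\langle v,\zeta\rangle$ cancel, and we obtain

$$\psi_0(y_j+v)-\|v\|^2=\langle w,y_j\rangle+\max_\zeta\Theta(\zeta),$$

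$$\Theta(\zeta)=\min_i\big[\langle w-2v,z_{ij}\rangle+\tfrac12\|z_{ij}-\zeta\|^2\big]-\|\zeta\|^2.$$

The choice $i=j$ shows that $\Theta(\zeta)\le-\frac12\|\zeta\|^2$. By (16) and the definition of $\Xi_j$, we have $\Theta(0)\ge-\frac12-\Xi_j$. Thus the maximizer $\zeta^*$ satisfies

$$-\tfrac12-\Xi_j\le\Theta(\zeta^*)\le0,\qquad\|\zeta^*\|^2\le1+2\Xi_j,\qquad\nabla\psi_0(y_j+v)=2v+2\zeta^*.$$

Taking expectations and using (18) and $\mathbb Ev=0$, we get

$$-\tfrac32\le\psi(y_j)-\langle w,y_j\rangle\le0,\qquad\|\nabla\psi(y_j)\|\le2\sqrt3<4.$$

The function $\phi(x)=\langle w,x\rangle-\psi(P_Wx)-\frac34$ has all the required properties. ∎

**Theorem 4.3.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds whenever $N\ge2n$, $m\le c_0n$ and $G>0$. For every deterministic minimization method there are a strongly convex $f$ satisfying A1 and A3, with condition number at most $3$, and a continuous noise function $\delta$ with $|\delta|\le1$, such that*

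$$\|g(x)\|\ge c\sqrt n\,m^{-2/3}$$

*at the returned point and at every evaluated point. Also, $\mathcal E_{\rm det}\ge c\sqrt n\,m^{-2/3}$.*

*Proof.* Let $\mu=2+n/G$ and run the method with the answers $\frac\mu2\|x\|^2$. List the evaluated points, the returned point and the origin as $x_1,\dots,x_M$, with repetitions if necessary so that $M=N+2$.

Since $m<n$, we have $N=n2^m$. The constants of Lemma 4.2 therefore satisfy $K\le2^{m+2}$ and $R^2\le17m$. Choose $c_0$ so that $\sqrt n/(240R)\ge10$.

Let $\lambda=(680R)^{1/3}$, apply Lemma 4.2 to the points $x_i/\lambda$, and put $\varphi(x)=\phi(x/\lambda)$. Then $\varphi$ satisfies A1 and $\|\nabla^2\varphi\|\le1$. Define

$$f(x)=\tfrac\mu2\|x\|^2+\varphi(x),\qquad\delta(x)=-\max\{-1,\min\{1,\varphi(x)\}\}.$$

The eigenvalues of $\nabla^2f$ lie in $[\mu-1,\mu+1]$. Since $\|g(0)\|\le\|w\|+4\le\sqrt n$, we have $f(0)-\inf f\le n/(2\mu-2)\le G$. By (11), $F(x_i)=\frac\mu2\|x_i\|^2$ for every $i$, so the method repeats the recorded run.

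The last inequality in (11) shows that $w$ has distance at least $\|w\|-1$ from every multiple of $x_i$. Therefore

$$\lambda\|g(x_i)\|\ge\|\lambda\mu x_i+w\|-4\ge\|w\|-5\ge\|w\|/2.$$

Since $\|w\|/\lambda\ge c\sqrt n\,R^{-4/3}$ and $R^2\le17m$, the first claim follows.

For gradient estimation, answer every query by zero and construct $\varphi$ for the evaluated points and the origin. Both $\varphi$ and $-\varphi$ are consistent with the answers. For one of them the error is at least $\|\nabla\varphi(0)\|\ge(\|w\|-4)/\lambda$. ∎

Against randomized methods we hide a random linear term in a ball, in the spirit of [8, 14, 16]. To obtain $\log(N/n)$ in place of $\log N$, the answers release information only when they must. The median mechanism of Roth and Roughgarden [15] works on a similar principle.

**Theorem 4.4.** *Let $N\ge2n$ and $G>0$. For every randomized method of gradient estimation or minimization, there are a function and a noise satisfying the assumptions of that problem for which the error is at least $c(n/m)^{1/3}$ with probability at least $1/2$.*

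*Proof.* Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. Put $a(x)=\beta(\|x\|^2)x$, so that $\|a(x)\|\le1$. The first three derivatives of $x\mapsto\langle u,a(x)\rangle$ have norm at most $C_0\|u\|$, with an absolute constant $C_0\ge1$. Let

$$R=\sqrt{8m},\qquad h^3=2C_0\sqrt n/R,\qquad\varphi_u(x)=\langle u,a(x/h)\rangle/R,$$

where $u$ is a standard normal vector. With probability at least $3/4$ we have $\|u\|\le2\sqrt n$, and then $\varphi_u$ satisfies A1. For $\|x\|\le h/2$ its gradient is $u/(Rh)$.

For estimation take $f=\varphi_u$ and $\hat u=Rh\hat g$. For minimization take $f=\frac\mu2\|x\|^2+\varphi_u$ and $\hat u=-Rh\mu\hat x$. Here $\mu$ is chosen so large that, for all $\|u\|\le2\sqrt n$, A3 holds and $\|g(x)\|>\sqrt n/(Rh)$ when $\|x\|>h/2$.

In both problems, an error of at most $\theta\sqrt n/(Rh)$ with $\theta<1$ implies $\|\hat u-u\|\le\theta\sqrt n$. The quantity $\sqrt n/(Rh)$ is a constant multiple of $(n/m)^{1/3}$. An evaluation amounts to a request for $\langle u,a_t\rangle$, with $\|a_t\|\le1$, up to an error $R$.

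The requests are answered as follows. Keep a subspace $U$, initially $\{0\}$. If $|\langle u,a_t-P_Ua_t\rangle|>R$, add $a_t$ to $U$ and call $t$ a *disclosure*. Then answer $\langle u,P_Ua_t\rangle$ with the current $U$. This rule satisfies A2.

Fix the seed of the method, and suppose without loss of generality that it makes exactly $N$ queries. Each disclosure adds an orthonormal basis vector along which the coordinate of $u$ exceeds $R$ in absolute value. If $\|u\|\le2\sqrt n$, there are therefore at most $4n/R^2=n/(2m)$ disclosures.

Fix $I\subset\{1,\dots,N\}$ with $|I|\le n/(2m)$, and consider an auxiliary run in which $U$ is enlarged exactly at the times in $I$. If $a_t$ already lies in $U$ at such a time, add a new direction by any fixed rule. In this run each new basis vector is determined by the previously disclosed coordinates. Hence the disclosed coordinates are independent standard normal variables. Given all of them, $\hat u$ is fixed, and the remaining component of $u$ is standard normal in dimension $d=n-|I|\ge n/2$.

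The probability that all disclosed coordinates exceed $R$ in absolute value is at most $e^{-4m|I|}$. A ball of radius $\theta\sqrt n$ in dimension $d$ has volume at most $(2\pi e\theta^2n/d)^{d/2}$. If $2e\theta^2\le1$, its standard normal measure is thus at most $(2e\theta^2)^{n/4}$.

The true run coincides with the auxiliary run whenever its set of disclosures is $I$. Consequently,

$$\mathbb P\big(\|u\|\le2\sqrt n,\ \|\hat u-u\|\le\theta\sqrt n\big)\le(2e\theta^2)^{n/4}\sum_{|I|\le n/(2m)}e^{-4m|I|}.$$

If $m=n$, the sum equals one. Otherwise $N=n2^m$, and the sum is at most $\exp(Ne^{-4m})\le e^n$. For a small absolute $\theta$ the right-hand side is at most $1/4$.

So, with probability at least $1/2$, we have $\|u\|\le2\sqrt n$ and the error exceeds $\theta\sqrt n/(Rh)$. Averaging over the seed and then fixing $u$ completes the proof. ∎

The noise in this proof depends on earlier queries. This is not needed when $N\ge n^2$. If $m=n$, there is no disclosure for $\|u\|\le2\sqrt n$. If $m<n$, then $N\le4^m$, and a disclosure occurs with probability at most $Ne^{-4m}<1/10$. In the absence of disclosures the answers agree with those for the fixed noise function $-\max\{-1,\min\{1,\varphi_u\}\}$. Theorem 4.4 thus holds for such a function, with probability $2/5$ in place of $1/2$.

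We now return to general $L$ and $\Delta$.

**Theorem 4.5.** *Let $n\ge1$, $N\ge2n$ and $L,\Delta,G>0$, and let $*$ stand for either* det *or* ran*. Then*

$$c\,\Psi_*L^{1/3}\Delta^{2/3}\le\mathcal E_*\le C\,\Psi_*L^{1/3}\Delta^{2/3},\qquad\mathcal M_*\ge c\,\Psi_*L^{1/3}\Delta^{2/3}.$$

*If $N\ge3600\,n^3(1+G/\Delta)^2$, then also $\mathcal M_*\le C\,\Psi_*L^{1/3}\Delta^{2/3}$.*

*Proof.* Rescale to $L=\Delta=1$. The upper bounds are Theorems 3.2 and 3.3. Theorem 4.4 gives the lower bound $c(n/m)^{1/3}$ for all methods, deterministic ones included. If $m\le c_0n$, Theorem 4.3 supplies the other term of $\Psi_{\rm det}$. If $m>c_0n$, that term is bounded by an absolute constant, while $(n/m)^{1/3}\ge1$. ∎

Theorem 4.3 covers every version of the model algorithm in [9] whose directions and parameters are computed deterministically from the observed values. This includes the spectral gradient, BFGS and SR1 directions with all four line search rules tested there. In large dimension and with a polynomial budget, none of them can guarantee even one iterate with gradient norm of smaller order than $\sqrt n\,(\log n)^{-2/3}L^{1/3}\Delta^{2/3}$, whatever its memory and tolerance sequence. Improving the power of $n$ within such a budget requires randomization, and the best power is then $1/3$.

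## References

[1] I. Bárány, Z. Füredi, *Approximation of the sphere by polytopes having few vertices*, Proc. Amer. Math. Soc. 102 (1988), 651–659.

[2] A. S. Berahas, L. Cao, K. Choromanski, K. Scheinberg, *A theoretical and empirical comparison of gradient approximations in derivative-free optimization*, Found. Comput. Math. 22 (2022), 507–560.

[3] A. S. Berahas, L. Cao, K. Scheinberg, *Global convergence rate analysis of a generic line search algorithm with noise*, SIAM J. Optim. 31 (2021), 1489–1518.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika 48 (2001), 63–105.

[5] B. Carl, A. Pajor, *Gelfand numbers of operators with values in a Hilbert space*, Invent. Math. 94 (1988), 479–504.

[6] Y. Feng, T. Wang, *Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds*, Inf. Inference 12 (2023), 1514–1545.

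[7] E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. 64 (1989), 85–96.

[8] C. Jin, L. T. Liu, R. Ge, M. I. Jordan, *On the local minima of the empirical risk*, Advances in Neural Information Processing Systems 31 (2018).

[9] N. Krejić, Z. Lužanin, F. Nikolovski, I. Stojkovska, *A nonmonotone line search method for noisy minimization*, Optim. Lett. 9 (2015), 1371–1391. Formula numbers refer to the preprint of December 18, 2013.

[10] J.-M. Lasry, P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math. 55 (1986), 257–266.

[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517 (2026).

[12] Yu. Nesterov, B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), 177–205.

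[13] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), 335–343.

[14] A. Risteski, Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, Advances in Neural Information Processing Systems 29 (2016).

[15] A. Roth, T. Roughgarden, *Interactive privacy via the median mechanism*, Proc. 42nd ACM Symposium on Theory of Computing (2010), 765–774.

[16] Y. Singer, J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, Advances in Neural Information Processing Systems 28 (2015).

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
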